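# WIDTH BOUNDS FOR BIAS-FREE NEURAL NETWORKS WITH BOOLEAN HIDDEN WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A 2-layer network with random hidden weights in $\{-1,1\}^n$ and no biases is known to learn a size $k$ parity to error $\epsilon$ with width $n^{O(k)}\mathrm{poly}(1/\epsilon)$, using sign units for odd $k$ and ReLU units for even $k$. We ask how far this width can be reduced when the Boolean hidden weights are chosen with full knowledge of the parity and the output weights are unrestricted. Let $k$ be fixed and $n$ large and odd, and put $d=k$ for sign units and $d=k-1$ for ReLU units. On the mean squared loss, we prove that the optimal width is $\Theta(n^{d-1/2}/\epsilon)$ for all $e^{-n/40}\le\epsilon\le1/2$. For hinge loss at most $n^{1-d}$, and for exact classification, it lies between $\Omega(n^{d-1})$ and $O(n^{d+1/2})$. In these settings no way of training the Boolean weights lowers the exponent $k$ by more than an absolute constant. Two constructions show that weaker goals are polynomially cheaper when $k\ge3$. An explicit network of width $O(n^{0.855d})$ has hinge loss tending to zero, and the optimal width for any fixed classification error in $(0,1/5]$ is $\Theta(\sqrt n)$.

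## 1 INTRODUCTION

Parities on the uniform hypercube are a standard test case for neural network training. Anonymous (n.d.) studies them with networks $\sum_u a(u)\sigma(u\cdot x)$ whose hidden weights $u$ are random sign vectors. That work shows that gradient descent on the output layer reaches error $\epsilon$ on a size $k$ parity in $n^{O(k)}\log(1/\epsilon)$ iterations, with width $n^{O(k)}\mathrm{poly}(1/\epsilon)$. It treats both the mean squared loss and the hinge loss, and argues from Statistical Query (SQ) lower bounds that little is lost by leaving the hidden layer untrained.

SQ bounds measure the cost of finding an unknown parity. They do not bound the width by itself, and they say nothing about a network built for a known parity. It therefore remains open whether better Boolean hidden weights would give a much narrower network. It is also open whether the width, like the number of iterations, can be logarithmic in $1/\epsilon$, and whether the two losses need the same width.

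In this work we answer these questions for sign units with odd $k$ and ReLU units with even $k$, in odd dimension $n$. Our lower bounds hold for every choice of Boolean hidden weights and real output weights, so they cover every training procedure that stays within the architecture.

For fixed $k$, we determine the optimal width on the mean squared loss up to a constant factor. It grows linearly in $1/\epsilon$ down to exponentially small errors, and the best hidden layer saves at most a factor $O(n^{3/2})$ over a random one. Exact classification also needs width $n^{k-O(1)}$. For $k\ge3$, however, constant hinge loss can be reached with polynomially fewer units than constant mean squared loss, and constant classification error needs only order $\sqrt n$ units. We do not determine the exact exponent for the hinge loss.

## 2 RELATED WORK

The guarantees of Anonymous (n.d.) adapt the spherical analysis of Vempala & Wilmes (2019). Many lower bounds are known when the hidden layer is chosen independently of the target (Yehudai & Shamir, 2019; Daniely & Malach, 2020; Kamath et al., 2020; Ghorbani et al., 2021; Hsu et al., 2021). They rest on the fact that one small linear space cannot approximate many orthogonal targets. That reasoning fails when the hidden layer depends on the target. Indeed, once hidden weights move through real values, parities can be learned at widths that do not grow with $n$ (Barak et al., 2022). We show that the exponent $k$ survives dependence on the target when the weights stay Boolean and there are no biases.

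A sign network is a depth-2 threshold circuit. The discriminator lemma of Hajnal et al. (1993) gives a width bound of order $n^{k/2}$ in our setting, provided the output weights are bounded relative to the margin. For exact classification we reach $n^{k-1}$ with no such restriction. Known methods for unbounded output weights (Forster et al., 2001; Kane & Williams, 2016) address circuit classes in which a size $k$ parity takes only $O(k)$ gates. The closest result for our model is the balancing theorem of Alon et al. (1988), which implies that classifying $x_1$ exactly takes $n-1$ sign units. That is stronger than our bound at $k=1$, but it does not improve as $k$ grows. The spectrum of the same units appears in the study of hemisphere discrepancy, with equal weights, by Barg & Skriganov (2020).

We borrow several tools. The mean squared lower bound uses the Schur product inequality of Vybíral (2020), which was proved for quadrature rules with signed weights. The hinge lower bound uses an eigenvalue estimate for small subgraphs of the cube that follows, up to its constant, from Bollobás et al. (2018). We include short proofs of the versions we need. The random upper bounds use Maurey's sampling argument (see Barron, 1993), and the $\Omega(\sqrt n)$ bound uses a restriction argument of Kane & Williams (2016).

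## 3 PRELIMINARIES AND SETTING

Throughout, $n=2N+1$, the input $x$ is uniform on $\{-1,1\}^n$, and $S\subset[n]$ has size $k\ge1$. We write $\chi_T(x)=\prod_{i\in T}x_i$ and $\widehat f(T)=\mathbb E[f\chi_T]$. A *network of width $m$* is a function
$$f(x)=\sum_{u\in W}a(u)\,\sigma(u\cdot x),\qquad W\subset\{-1,1\}^n,\quad |W|\le m,\quad a(u)\in\mathbb R .$$
Every result below concerns one of two cases:

- $\sigma(t)=\mathrm{sign}(t)$ and $k$ is odd. We set $r=0$.
- $\sigma(t)=\max(0,t)$ and $k$ is even. We set $r=1$.

In both cases $d=k-r$ is odd. The remaining combinations are trivial: four ReLU units represent $x_1$, and otherwise $\chi_S$ is orthogonal to every unit. Rescaling $\sigma$ changes nothing.

Let $m_{\rm sq}(\epsilon)$, $m_{\rm hinge}(\epsilon)$ and $m_{\rm err}(\epsilon)$ be the least widths at which, respectively,
$$\mathbb E(f-\chi_S)^2,\qquad \mathbb E\max(0,1-\chi_Sf),\qquad \Pr[\chi_Sf\le0]$$
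can be made at most $\epsilon$. Scaling $f$ shows that $m_{\rm hinge}(0)=m_{\rm err}(0)$.

The letters $c,C$ denote positive constants, which are absolute unless they carry a subscript. Norms $\|\cdot\|_p$ use the uniform measure, and norms $|\cdot|_p$ of coefficient vectors use counting measure.

It is convenient to work with $\rho(t)=t^r\,\mathrm{sign}(t)$, which satisfies $\rho(-t)=(-1)^k\rho(t)$. A *$\rho$-network* is a network with $\rho$ in place of $\sigma$. Let $\mu_j$ and $\lambda_j$ be the Fourier coefficients of majority and of $\rho(x_1+\dots+x_n)$ on a set of size $j$. Put $\alpha=|\lambda_k|$ and $\beta_i=4^{-i}\binom{2i}{i}=\Theta((i+1)^{-1/2})$.

**Fact 3.1.**

1. *$\mu_j=0$ for even $j$, and $\mu_{2i+1}=(-1)^i\beta_N\binom Ni/\binom{2N}{2i}$. Also $\lambda_j=\mu_{j-r}$ for $j\ge1$.*
2. *For odd $j$, $\binom nj\mu_j^2\ge\beta_N^3$ and $|\mu_j|\ge2^{-N}\beta_N$.*
3. *For odd $j$, $|\mu_j|=|\mu_{n+1-j}|$. If also $j<n$, then $|\mu_{j+2}|=\frac{j}{n-1-j}|\mu_j|$.*
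4. *$\alpha\le\beta_N$, and $\alpha^{-2}=\Theta\big(d^{3/2}\binom nd\big)$ for $d\le n/2$. For fixed $k$, $\alpha=\Theta_k(n^{-d/2})$.*

*Proof.* The formula for $\mu_j$ is Theorem 5.19 of O'Donnell (2021). For even $t$,
$$|t+1|-|t-1|=\mathrm{sign}(t+1)+\mathrm{sign}(t-1).\tag{1}$$
Averaging first over one coordinate of the set, (1) gives $\lambda_j=\mu_{j-1}$ when $r=1$. Part 3 and the bound $\alpha\le\beta_N$ follow from the formula. Expanding factorials gives $\binom{2N}{2i}\mu_{2i+1}^2=\beta_N\beta_i\beta_{N-i}$. The other claims follow because $\beta_i$ is decreasing, $\binom n{2i+1}=\frac n{2i+1}\binom{2N}{2i}$, and $\binom{2N}{2i}\le4^N\beta_N$. □

**Fact 3.2.** *A $\rho$-network has $\widehat f(T)=\lambda_{|T|}A(T)$, where $A(T)=\sum_ua(u)\chi_T(u)$. For uniform $u$, $\mathbb E_u[\chi_S(u)\rho(u\cdot x)]=\lambda_k\chi_S(x)$.*

Both claims follow from $\rho(u\cdot x)=\sum_T\lambda_{|T|}\chi_T(u)\chi_T(x)$, as in Proposition 4.1 of Anonymous (n.d.).

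**Fact 3.3.** *A $\rho$-network of width $m$ is a network of width $2m$. Conversely, if $f$ is a network of width $m$, then $\frac12(f(x)+(-1)^kf(-x))$ is a $\rho$-network of width $m$. This operation keeps the Fourier coefficients with $|T|\equiv k \pmod 2$ and deletes the others. It increases neither the mean squared loss nor the hinge loss against $\chi_S$.*

*Proof.* Use $|t|=\max(0,t)+\max(0,-t)$ and the convexity of the two losses. □

## 4 RESULTS

We begin with the mean squared loss.

**Theorem 4.1.** *If $k\le n/8$ and $e^{-n/40}\le\epsilon\le1/2$, then*
$$\frac{c}{k\sqrt n\,\alpha^2\epsilon}\ \le\ m_{\rm sq}(\epsilon)\ \le\ \frac{C}{\sqrt n\,\alpha^2\epsilon}.$$
*In particular, for fixed $k$, $m_{\rm sq}(\epsilon)=\Theta_k(n^{d-1/2}/\epsilon)$ throughout this range.*

*Proof.* The lower bound is Theorem 4.6 with $g=\chi_S$. The upper bound is Lemma A.2. □

For comparison, draw $m$ hidden weights at random and take $a(u)$ proportional to $\chi_S(u)$. A variance computation gives expected loss $O_k(n^k/m)$. Optimizing the hidden layer therefore saves at most a factor $O_k(\sqrt n)$ for sign units and $O_k(n^{3/2})$ for ReLU units.

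The next theorem treats the hinge loss, including exact classification.

**Theorem 4.2.** *Fix $k$. For all large $n$ and all $0\le\epsilon\le1/2$,*
$$c_k\min\Big\{n^{d-1},\ \frac{n^{(d-1)/2}}{\sqrt\epsilon}\Big\}\ \le\ m_{\rm hinge}(\epsilon)\ \le\ C_k\,n^{d+1/2}.$$
*In particular, the lower bound is $c_kn^{d-1}$ for $0\le\epsilon\le n^{1-d}$.*

*Proof.* See Appendix A.2. □

The next result shows that, for $k\ge5$, the bound $n^{d-1}$ is false at constant $\epsilon$.

**Theorem 4.3.** *Fix $k\ge3$ and let $\eta=\max\{0.768\,d,\ 0.855\,(d-1)\}$. There are explicit networks $f_n$ of width $O_k(n^\eta)$ with $\|f_n-\chi_S\|_1\to0$. Hence $m_{\rm hinge}(\epsilon)=O_k(n^\eta)$ for every fixed $\epsilon>0$ and all large $n$.*

*Proof.* See Appendix A.3. □

Since $\eta<d-\frac12$ for $d\ge3$, the two losses need polynomially different widths. For example, a size 3 parity needs order $n^{2.5}$ sign units for mean squared loss $1/2$, while $O(n^{2.304})$ units give hinge loss $o(1)$. Counting only mistakes is cheaper still.

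**Theorem 4.4.** *For fixed $k\ge2$ and fixed $0<\epsilon\le1/5$, $m_{\rm err}(\epsilon)=\Theta_{k,\epsilon}(\sqrt n)$.*

*Proof.* See Appendix A.3. □

**Remark 4.5.** The absence of biases is essential. With biases, $n+1$ units sharing a weight $u$ span all functions of $u\cdot x$. The polarization identity
$$k!\,\chi_S(x)=\mathbb E_{z\in\{-1,1\}^S}\Big[\chi_S(z)\Big(z\cdot x_S+\sum_{i\notin S}x_i\Big)^k\Big]$$
then represents $\chi_S$ exactly with $2^k(n+1)$ units. Anonymous (n.d.) proposes biases as a way to fill the gaps in the Fourier support of a unit. By Theorems 4.1 and 4.2, they also matter for parities already in that support.

The lower bound of Theorem 4.1 is a special case of a bound for general targets.

**Theorem 4.6.** *Let $\|g\|_2\le1$ and $\deg g\le n/8$, and suppose $e^{-n/40}\le\epsilon\le\widehat g(S)^2/2$. Every network with $\mathbb E(f-g)^2\le\epsilon$ has width at least*
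$$\frac{c\,\widehat g(S)^2}{k\sqrt n\,\alpha^2\epsilon}.$$

*Proof.* See Appendix A.1. □

**Example 4.7.** The target $g=\frac13\max(0,x_1+x_2+x_3)$ is a single sparse unit, of the kind learned in Theorem 4.3 of Anonymous (n.d.). It has $\widehat g(\{1,2\})=1/12$. So it needs $\Omega(\sqrt n/\epsilon)$ ReLU units for $e^{-n/40}\le\epsilon\le1/288$.

We sketch the proof of Theorem 4.6. Fitting the coefficient on $S$ forces $|A(S)|$ to be of order $|\widehat g(S)|/\alpha$. If $a$ is supported on $m$ points, a rank argument shows that $A(T)^2$ has average $\Omega(A(S)^2/m)$ over random sets $T$ of density slightly below $1/2$. These coefficients are all error, since $g$ has low degree. The activation damps them only polynomially, because majority has Fourier weight $\Omega(n^{-3/2})$ on every odd level.

Theorem 4.2 needs a different idea, since the hinge loss does not penalize large outputs of the right sign. We average $\chi_Sf$ over a few coordinates to get an almost nonnegative function $h$. We then build a test function $G$ from the network's own weights, with the activation replaced by $\cos(\pi t/4)$. The Fourier coefficients of this cosine alternate in step with those of majority, so $|\mathbb E[hG]|$ is large. On the other hand, $G^2$ is a combination of parities on which $h$ has small coefficients, so $\mathbb E[hG^2]$ is small. For a narrow network, these two estimates contradict Cauchy–Schwarz.

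## 5 CONCLUSION AND FUTURE DIRECTIONS

For bias-free sign and ReLU networks with Boolean hidden weights, the width $n^{\Theta(k)}\mathrm{poly}(1/\epsilon)$ on the mean squared loss is forced by the architecture, down to exponentially small $\epsilon$. Knowing the target saves only a fixed power of $n$. The exponent $k$ also persists for very small hinge loss. It does not persist for constant hinge loss or constant classification error.

Two gaps remain. For exact classification our bounds differ by a factor $n^{3/2}$. For constant hinge loss the exponent lies between $(d-1)/2$ and $\eta$. The constants in $\eta$ come from the averages $2/\pi$ and $2/3$ of $|\cos|$ over the circle and over the multiples of $\pi/3$. It would be interesting to know whether such arithmetic also governs the true exponent.

## REFERENCES

N. Alon, E. Bergmann, D. Coppersmith, and A. Odlyzko. Balancing sets of vectors. *IEEE Transactions on Information Theory*, 34, 1988.

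Anonymous. Learning Boolean functions with neural networks. Manuscript, n.d.

B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. *NeurIPS*, 2022.

A. Barg and M. Skriganov. Bounds for discrepancies in the Hamming space. arXiv:2007.09721, 2020.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

B. Bollobás, J. Lee, and S. Letzter. Eigenvalues of subgraphs of the cube. *European Journal of Combinatorics*, 70, 2018.

A. Daniely and E. Malach. Learning parities with neural networks. *NeurIPS*, 2020.

J. Forster, M. Krause, S. Lokam, R. Mubarakzjanov, N. Schmitt, and H. Simon. Relations between communication complexity, linear arrangements, and computational complexity. *FSTTCS*, 2001.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 2021.

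A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46, 1993.

D. Hsu, C. Sanford, R. Servedio, and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

D. Kane and R. Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. *STOC*, 2016.

R. O'Donnell. *Analysis of Boolean Functions*. arXiv edition, 2021.

S. Vempala and J. Wilmes. Gradient descent for one-hidden-layer neural networks: polynomial convergence and SQ lower bounds. *COLT*, 2019.

J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 2020.

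G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

## A APPENDIX

We use the commuting operators $\partial_\pm\phi(t)=\frac12(\phi(t+1)\pm\phi(t-1))$. On the even integers, $\partial_-\mathrm{sign}=\mathbf 1_{\{0\}}$, and $\partial_-|\cdot|=\partial_+\mathrm{sign}$ by (1).

### A.1 MEAN SQUARED LOSS BOUNDS

**Lemma A.1.** *If $a$ is supported on $M$ points and $0<p\le1/2$, then*
$$\sum_{T\subset[n]}p^{|T|}(1-p)^{n-|T|}A(T)^2\ \ge\ (2p)^k\,\frac{A(S)^2}{M}.$$

*Proof.* Let $p_i=1/2$ for $i\in S$ and $p_i=p$ otherwise. Let the random set $T$ contain each $i$ independently with probability $p_i$. The left side is at least $(2p)^k\,\mathbb E A(T)^2$. The sets $T$ and $T\triangle S$ have the same law, so with $b(u)=a(u)\chi_S(u)$,
$$\mathbb E A(T)^2=\mathbb E A(T\triangle S)^2=\sum_{u,v}b(u)b(v)\prod_{i:\,u_i\ne v_i}(1-2p_i).$$

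The remaining step is Vybíral's inequality. Choose unit vectors $\phi_i(1),\phi_i(-1)\in\mathbb R^2$ with inner product $\sqrt{1-2p_i}$. Set $\phi(u)=\bigotimes_i\phi_i(u_i)$ and $P=\sum_ub(u)\phi(u)\phi(u)^\top$. The double sum equals $\mathrm{tr}(P^2)$. The symmetric matrix $P$ has trace $A(S)$ and rank at most $M$, so $\mathrm{tr}(P^2)\ge A(S)^2/M$. □

*Proof of Theorem 4.6.* Let $f$ have width $m$. The hypotheses give
$$|\widehat f(S)|\ge|\widehat g(S)|/4,\qquad\|f\|_2\le2,\qquad\sum_{|T|>n/8}\widehat f(T)^2\le\epsilon .$$
By Fact 3.3 we may pass to a $\rho$-network with the same three properties. Replacing $a(u)$ by $\frac12(a(u)+(-1)^ka(-u))$ does not change $f$. Now $a$ is supported on $M\le2m$ points, and $A(T)=0$ unless $|T|\equiv k\pmod2$.

Let $I=[\frac12-\frac1{4k},\frac12]$ and $w_j=\int_Ip^j(1-p)^{n-j}\,dp$. Since $(2p)^k\ge1/2$ on $I$, integrating Lemma A.1 and using Fact 3.2 gives
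$$\frac{\widehat f(S)^2}{8kM\alpha^2}\ \le\sum_{|T|\equiv k\ (\mathrm{mod}\ 2)}\frac{w_{|T|}}{\lambda_{|T|}^2}\,\widehat f(T)^2.\tag{2}$$

Take $j\ge1$ with $j\equiv k\pmod 2$, and let $i=j-r$, which is odd. Since $p\le1-p$ on $I$, we have $w_j\le w_i$. Fact 3.1 then gives
$$\frac{w_j}{\lambda_j^2}\le\beta_N^{-3}\binom niw_i\le Cn^{3/2}\binom niw_i .$$
The beta integral shows that $\binom niw_i\le1/(n+1)$. If $i\le n/8$, Hoeffding's inequality also gives $\binom niw_i\le e^{-n/32}$, because $p\ge1/4$ on $I$. The level $j=0$ occurs only when $r=1$, and there $\lambda_0\ge1$ and $w_0\le(3/4)^n\le e^{-n/32}$.

Splitting (2) at level $n/8$, we obtain
$$\frac{\widehat f(S)^2}{8kM\alpha^2}\le C\sqrt n\,\epsilon+4Cn^{3/2}e^{-n/32}\le C'\sqrt n\,\epsilon,$$
where the last step uses $\epsilon\ge e^{-n/40}$. Rearranging proves the theorem. □

**Lemma A.2.** *For $0<\epsilon\le1/2$, $m_{\rm sq}(\epsilon)\le C/(\sqrt n\,\alpha^2\epsilon)$. Moreover, $m_{\rm hinge}(0)\le C\sqrt n/\alpha^2$.*

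*Proof.* Fix $S_0\subset S$ of size $r+1$. Draw the coordinates of $u$ outside $S_0$ uniformly. Let $Z(x)$ be the average of $\lambda_k^{-1}\chi_S(u)\rho(u\cdot x)$ over the coordinates of $u$ in $S_0$. Then $Z$ is a random $\rho$-network of width at most 4, and $\mathbb E_uZ(x)=\chi_S(x)$ by Fact 3.2.

With $s=\sum_{i\notin S_0}u_ix_i$, we have
$$|Z(x)|=\alpha^{-1}|\partial_-^{r+1}\rho(s)|\le\alpha^{-1}\mathbf 1(|s|\le1).$$
So for every $x$, $\mathbb E_uZ(x)^2\le V:=C/(\sqrt n\,\alpha^2)$. Since $\alpha\le\beta_N$, we also have $|Z(x)|\le V$ and $V\ge1$ when $C$ is large enough.

The mean of $L$ independent copies of $Z$ has expected squared loss at most $V/L$. This proves the first claim. By Bernstein's inequality, at each $x$ the mean is within $1/2$ of $\chi_S(x)$ except with probability $2e^{-cL/V}$. For some $L=O(nV)$, a union bound gives a network for which this holds at all $2^n$ points. Twice that network has hinge loss zero. □

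### A.2 HINGE LOSS BOUNDS

**Lemma A.3** (cf. Bollobás et al., 2018). *Let $n\ge100$ and $\ell\le n$, and let $U\subset\{-1,1\}^\ell$ have at most $n^K$ points. The adjacency matrix $\Gamma$ of the subgraph of the cube induced by $U$ has norm at most $2(K+1)\sqrt n$.*

*Proof.* Let $z\ge0$ be a unit eigenvector with eigenvalue $\|\Gamma\|$, and draw $X$ with $\Pr[X=v]=z(v)^2$. Let $q_j$ be the smaller of the two conditional probabilities of $X_j$ given the other coordinates. Then
$$\|\Gamma\|=z^\top\Gamma z=2\sum_j\mathbb E\sqrt{q_j(1-q_j)}.$$
By the chain rule for entropy,
$$\sum_j\mathbb E\big[q_j\ln(1/q_j)\big]\le\sum_jH(X_j\mid X_{-j})\le H(X)\le K\ln n.$$
The function $\sqrt q\ln(1/q)$ is unimodal. For $n\ge100$, its minimum on $[1/n,1/2]$ is at $q=1/n$. Hence, on $[0,1/2]$,
$$\sqrt q\le\frac1{\sqrt n}+\frac{\sqrt n}{\ln n}\,q\ln(1/q).$$
Applying this to each $q_j$ and summing proves the lemma. □

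*Proof of Theorem 4.2.* The upper bound is Lemma A.2. The lower bound is trivial for $d=1$, so let $d\ge3$. By Fact 3.3, it suffices to consider a $\rho$-network $f$ of width $m$ with hinge loss at most $\epsilon$.

**Step 1: an almost nonnegative function.** The number $\ell=n+1-2d$ is even and at most $n-k$. Choose $J\subset[n]\setminus S$ of size $\ell$. On $\{-1,1\}^J$, define
$$h(y)=\mathbb E[\chi_S(x)f(x)\mid x_J=y],\qquad b(v)=\frac12\sum_{u:\,u_J=\pm v}a(u)\chi_S(u).$$
Then $b(-v)=b(v)$, and $b$ is supported on $M\le2m$ points. We may assume $M\le n^d$, since otherwise we are done.

For $T\subset J$, let $B(T)=\sum_vb(v)\chi_T(v)$. This equals $A(S\cup T)$ for even $|T|$ and zero for odd $|T|$. By Facts 3.1 and 3.2,
$$\widehat h(T)=\widehat f(S\cup T)=\mu_{d+|T|}B(T).\tag{3}$$

Jensen's inequality gives $\mathbb E\max(0,1-h)\le\epsilon$. Writing $h_-=\max(0,-h)$, we conclude that
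$$\mathbb Eh_-\le\epsilon,\qquad\tfrac12\le\mathbb Eh\le\alpha|b|_1,\qquad\mathbb E|h|=\mathbb Eh+2\mathbb Eh_-\le3\alpha|b|_1.\tag{4}$$

**Step 2: a test function.** Let $G(y)=\sum_vb(v)e^{\mathrm i\pi v\cdot y/4}$. Since $e^{\mathrm i\pi v\cdot y/4}=2^{-\ell/2}\prod_j(1+\mathrm iv_jy_j)$, we have
$$\widehat G(T)=2^{-\ell/2}\,\mathrm i^{|T|}B(T).$$
Only even sets contribute, so $G$ is real. By (3),
$$\mathbb E[hG]=2^{-\ell/2}\sum_{|T|\text{ even}}(-1)^{|T|/2}\mu_{d+|T|}B(T)^2 .$$
By part 1 of Fact 3.1, all nonzero terms have the same sign. Part 2, together with $\sum_TB(T)^2=2^\ell|b|_2^2$, gives
$$|\mathbb E[hG]|\ge2^{\ell/2-N}\beta_N|b|_2^2=2^{1-d}\beta_N|b|_2^2.\tag{5}$$

**Step 3: the square of the test function.** We have
$$e^{\mathrm i\pi(v-w)\cdot y/4}=\prod_{j:\,v_j\ne w_j}(\mathrm iv_jy_j),$$
which is a parity times a constant of modulus one. Let $\Delta$ denote Hamming distance. Expanding $G^2=G\overline G$, and using (3) with $|B(T)|\le|b|_1$, gives
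$$|\mathbb E[hG^2]|\le|b|_1\sum_{v,w}|b(v)||b(w)|\,|\mu_{d+\Delta(v,w)}|.\tag{6}$$

Since $|\mu_{d+t}|=|\mu_{d+\ell-t}|$ and $b(-w)=b(w)$, the summand is unchanged by $w\mapsto-w$. At the cost of a factor 2, we may therefore restrict to $\Delta(v,w)\le\ell/2$. Part 3 of Fact 3.1 shows that
$$|\mu_{d+t}|\le C_k\,\alpha\,n^{-\min(t,2d)/2}\qquad(0\le t\le\ell/2).$$

Pairs at distance at least $2d$ contribute at most $C_k\alpha n^{-d}|b|_1^2\le C_k\alpha|b|_2^2$ to the sum in (6), since $M\le n^d$.

For the remaining pairs, let $U$ be the set of points within distance $2d$ of the support of $b$. Then $|U|\le n^{3d}$. Two support points at distance $t<2d$ are joined by a path of length $t$ inside $U$. Lemma A.3 therefore gives
$$\sum_{\Delta(v,w)=t}|b(v)||b(w)|\le\|\Gamma\|^t|b|_2^2\le C_k\,n^{t/2}|b|_2^2.$$
Each such $t$ thus contributes at most $C_k\alpha|b|_2^2$ as well. Altogether,
$$|\mathbb E[hG^2]|\le C_k\,\alpha|b|_1|b|_2^2.\tag{7}$$

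**Step 4: Cauchy–Schwarz.** Pointwise, $G^2\le|b|_1^2\le M|b|_2^2$. Using (7) and the bounds $\mathbb Eh_-\le\epsilon$ and $1\le2\alpha|b|_1$ from (4),
$$\mathbb E[|h|G^2]=\mathbb E[hG^2]+2\,\mathbb E[h_-G^2]\le\alpha|b|_1|b|_2^2\,(C_k+4\epsilon M).$$
Substitute this, (4) and (5) into $(\mathbb E[hG])^2\le\mathbb E|h|\cdot\mathbb E[|h|G^2]$. Dividing by $|b|_2^4>0$ leaves
$$4^{1-d}\beta_N^2\le3\alpha^2M\,(C_k+4\epsilon M).$$
Hence $M+\epsilon M^2\ge c_kn^{d-1}$. One of the two terms on the left is at least half of the right side, which proves the theorem. □

### A.3 NARROWER NETWORKS FOR WEAKER GUARANTEES

Both constructions use one building block. For an integer $q\ge1$, define
$$\psi_q(t)=\frac1\pi\int_{-\pi/2}^{\pi/2}\sin^{d-1}\theta\,\cos^{2q}\theta\;e^{\mathrm it\theta}\,d\theta.$$

**Lemma A.4.** *Let $S\subset R\subset[n]$ with $|R|=d+2q$, and let $J=[n]\setminus R$. For every $v\in\{-1,1\}^J$, the function $\chi_S(x)\psi_q(v\cdot x_J)$ is a $\rho$-network of width $2^{d+2q}$.*

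*Proof.* The number $t=v\cdot x_J$ is even. Substituting $z_i\mapsto z_ix_i$ gives
$$\mathbb E_{z\in\{-1,1\}^R}\big[\chi_S(z)\rho(z\cdot x_R+t)\big]=\chi_S(x)\,\partial_-^k\partial_+^{2q-r}\rho(t)=\chi_S(x)\,\partial_-^{d-1}\partial_+^{2q}\mathbf 1_{\{0\}}(t).$$
On the even integers, $\mathbf 1_{\{0\}}(t)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{\mathrm it\theta}d\theta$. The operators $\partial_-$ and $\partial_+$ multiply $e^{\mathrm it\theta}$ by $\mathrm i\sin\theta$ and $\cos\theta$. So the expectation equals $(-1)^{(d-1)/2}\chi_S(x)\psi_q(t)$. □

*Proof of Theorem 4.3.* Constants in this proof may depend on $k$. Apply Lemma A.4 with $2q=d+1$. Partition $J$ into $D=\lfloor\eta\log_2n\rfloor$ blocks of even sizes $n_1,\dots,n_D$ that differ by at most 2. Let $n_0\sim n/D$ be the smallest size, and let $Y_j$ be the sum of the inputs in block $j$.

Average the networks of Lemma A.4 over the $2^D$ vectors $v$ that are constant on each block. The result has width $O(n^\eta)$ and equals $\frac2\pi\chi_SF$, where
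$$F=\int_0^{\pi/2}\omega(\theta)X_\theta\,d\theta,\qquad\omega(\theta)=\sin^{d-1}\theta\,\cos^{d+1}\theta,\qquad X_\theta=\prod_{j=1}^D\cos(\theta Y_j).$$
We show that $n^{d/2}F$ converges in $L^1$ to the constant $\kappa=\int_0^\infty s^{d-1}e^{-s^2/2}ds$. Then $f_n=\kappa^{-1}n^{d/2}\chi_SF$ is the required network, since its hinge loss is at most $\|f_n-\chi_S\|_1$.

Both $0.768\log_2(\pi/2)$ and $0.855\log_2(3/2)$ exceed $1/2$. So we can fix $\delta\in(0,1/3)$ with
$$(2/\pi+\delta)^D=O(n^{-d/2-\delta}),\qquad(2/3+\delta)^D=O(n^{-(d-1)/2-\delta}).\tag{8}$$
Define $\theta_0>0$ by $e^{-2n_0\theta_0^2}=\delta$, so that $\theta_0=\Theta(\sqrt{\log n/n})$. We split the integral into three ranges. We repeatedly use $\mathbb E\cos(sY_j)=\cos^{n_j}s$, and $\cos s\le e^{-s^2/2}$ on $[0,\pi/2]$.

**The range $[0,\theta_0]$.** Here $n_0\theta^2$ is bounded, so
$$\mathbb EX_\theta^2=\prod_j\frac{1+\cos^{n_j}2\theta}{2}\le\Big(\frac{1+e^{-2n_0\theta^2}}2\Big)^D\le e^{-2cn\theta^2}.$$
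Put $\theta=s/\sqrt n$. For fixed $s$, we have $\mathbb EX_\theta=\cos^{|J|}\theta\to e^{-s^2/2}$ and
$$\mathbb EX_\theta^2=\prod_j\big(1-s^2n_j/n+O_s(D^{-2})\big)\to e^{-s^2}.$$
Thus $X_{s/\sqrt n}\to e^{-s^2/2}$ in $L^1$, and $\mathbb E|X_{s/\sqrt n}|\le e^{-cs^2}$ on this range. Also, $n^{(d-1)/2}\omega(s/\sqrt n)$ is at most $s^{d-1}$ and tends to it, and $\theta_0\sqrt n\to\infty$. By dominated convergence in $s$, the contribution of this range to $n^{d/2}F$ tends to $\kappa$ in $L^1$.

**The range $[\pi/2-\theta_0,\pi/2]$.** Here $\omega\le\theta_0^{d+1}$. The contribution to $F$ is at most $\theta_0^{d+2}=o(n^{-d/2})$ in absolute value.

**The range $[\theta_0,\pi/2-\theta_0]$.** For every real $\phi$,
$$|\cos\phi|\le\tfrac23+\tfrac7{18}\cos2\phi-\tfrac1{18}\cos4\phi.$$
Indeed, with $t=|\cos\phi|$, the difference of the two sides is $\frac49(t-\frac12)^2(1-t)(t+2)\ge0$. On this range $\cos^{n_j}2\theta\le\delta$, and $\cos^{n_j}4\theta\ge0$ because $n_j$ is even. By independence of the blocks, $\mathbb E|X_\theta|\le(2/3+\delta)^D$.

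A better bound holds for most $\theta$. Let $L=\lceil1/\delta\rceil$, and let $E$ be the set of $\theta\in[0,\pi/2]$ with $|\cos2l\theta|^{n_0}>\delta$ for some $1\le l\le L$. This set has measure $O(n_0^{-1/2})$. For $\theta\notin E$, the series
$$|\cos\phi|=\frac2\pi+\frac4\pi\sum_{l\ge1}\frac{(-1)^{l+1}}{4l^2-1}\cos2l\phi$$
gives
$$\mathbb E|\cos\theta Y_j|\le\frac2\pi+\frac{2\delta}\pi+\frac2{\pi(2L+1)}\le\frac2\pi+\delta.$$
The contribution of this range to $F$ therefore has $L^1$ norm
$$O\big(n_0^{-1/2}(2/3+\delta)^D+(2/\pi+\delta)^D\big),$$
which is $o(n^{-d/2})$ by (8). □

*Proof of Theorem 4.4.* **Upper bound.** Let $Q=2q+d-1$. On the even integers, $\psi_q$ vanishes outside $[-Q,Q]$. Up to a common nonzero factor, its $Q+1$ values in that window are the coefficients of $(1-w)^{d-1}(1+w)^{2q}$, namely
$$\gamma_j=\sum_i(-1)^i\binom{d-1}i\binom{2q}{j-i}.$$
As $q\to\infty$, uniformly for $\xi=j/(2q)$ in compact subsets of $(0,1)$,
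$$\gamma_j\Big/\binom{2q}j=\Big(1-\frac\xi{1-\xi}\Big)^{d-1}+o(1).$$
Since $d-1$ is even, the main term is positive for $\xi\ne1/2$. So we can fix $q=q(k,\epsilon)$ and $\psi=\pm\psi_q$ such that $\psi$ is positive at all but an $\epsilon/4$ fraction of the even points in the window.

Take $J$ as in Lemma A.4. Draw $L=\lceil2\sqrt n\ln(2/\epsilon)\rceil$ independent uniform vectors $v_1,\dots,v_L\in\{-1,1\}^J$, and set
$$f(x)=\chi_S(x)\sum_{i=1}^L\tau^i\,\psi(v_i\cdot x_J).$$
Here $\tau>0$ is small enough that the first nonzero term determines the sign of the sum, as in a decision list. By Lemma A.4, $f$ has width $O_{k,\epsilon}(\sqrt n)$.

Fix $x$. The numbers $v_i\cdot x_J$ are independent, and each takes every even value in the window with probability $(1+o(1))\sqrt{2/(\pi n)}$. For large $n$, the probability that none of them falls in the window is at most $\epsilon/2$. Given that one does, $\psi$ is positive at the first such number with probability at least $1-\epsilon/2$, and then $\chi_S(x)f(x)>0$. The expected classification error is therefore at most $\epsilon$, so some choice of the $v_i$ attains this bound.

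**Lower bound.** Let $f$ have width $m$. Leave two coordinates of $S$ free and fix the others at random. A unit is affine on the resulting square unless the fixed part of $u\cdot x$ equals $\pm1$, which has probability at most $C/\sqrt n$. An affine function is orthogonal to $\chi_S$ on the square, so it errs on at least one of the four points. The classification error is thus at least $\frac14(1-Cm/\sqrt n)$. If it is at most $1/5$, then $m\ge\sqrt n/(5C)$. □
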